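# On the Exact Sample Burn-in of Adversarially Robust Federated Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated learning (FL), an honest client with few samples observes only part of the model, and adversarial clients can exploit this. Toso, Anderson, Gupta and Pinot recently proved that robust federated linear regression converges once each client draws, in every round, a fresh batch of order $R^4(1+\kappa)$, up to logarithms. Here $R$ bounds the isotropic covariates and $\kappa$ is the robustness coefficient of the aggregator. We determine how many samples are really needed. With $f$ adversaries among many clients $n$, the threshold on the *total* number of samples per client is exactly
$$\tau_\star=\log\frac{n-f}{n-2f}\Big/\log\frac{R^2}{R^2-1}.$$
At or below it, every protocol has unbounded error. Above it, local SGD with clipping converges geometrically on reused data and, for noiseless labels, attains the minimax error with its exact constant. For every finite $n$, we identify the burn-in up to absolute constants. The threshold extends to nonlinear regression under the Polyak–Łojasiewicz (PL) condition.

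## 1 Introduction

In FL, a server fits a model to data that remain with the clients. Some clients may send arbitrary messages, and the usual defense is to combine the messages with an $(f,\kappa)$-robust aggregator [1]. The error of such a rule grows with the spread of the honest messages. This spread comes both from differences between the clients' models and from the finite size of their datasets.

Most analyses summarize the spread by the $(G,B)$-dissimilarity condition and require $\kappa B^2<1$ [2, 3]. Toso et al. [4] derive $G$ and $B$ from the regression model, which turns this requirement into a *sample burn-in*. Let $m=n-f$ and $\ell'=\log(2mT(d+q)/\delta)$, where $d$ and $q$ are the input and output dimensions. Their main theorem [4, Theorem 1] assumes $\tau\gtrsim R^4(1+\kappa)\ell'$ fresh samples per client in each of $T$ rounds. With probability $1-\delta$, it bounds the average squared population gradient by
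$$Q_T\lesssim\frac{\Delta L^{(0)}}{T}+\Big(\kappa+\frac{R^4\ell'}{\tau m}\Big)\Gamma_{\sf lin}+R^2\sigma^2\Big(\kappa+\frac1m\Big)\frac{dq+\ell'}{\tau}.\tag{1}$$
Here $\Delta L^{(0)}$ is the initial excess loss, $\Gamma_{\sf lin}$ is the model heterogeneity, and $\sigma$ is the noise level.

Isotropy forces $R^2\ge d$, so this burn-in is at least of order $d^2$ per round. A client with that much data can already fit its own model. We ask for the smallest local dataset with which robust collaboration is possible, by any protocol.

**Informal result.** Suppose each client holds $\tau$ samples in total, and let
$$\rho_\star:=1-(1-R^{-2})^\tau .$$
With many clients, bounded error is achievable if and only if $\rho_\star m>f$, which is the condition $\tau>\tau_\star$. For noiseless labels, the minimax squared error is then asymptotically
$$\frac{f}{\rho_\star m-f}\times\frac{\Gamma_{\sf lin}}{2}.$$
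Thus, in the worst case, finite samples reduce the number of useful honest clients from $m$ to $\rho_\star m$. For example, take $R^2=d=1000$ and $f/n=0.1$. Then 118 samples per client are necessary and sufficient, whereas the factor $R^4$ alone equals $10^6$.

### 1.1 Contributions

- **Any robust aggregator.** A single reused dataset of size $\mathcal O\big(R^2[\log(1+\kappa)+(1+\kappa)\log(8d/\delta)/m]\big)$ gives geometric last-iterate convergence (Theorem 1(a)). For the algorithm of [4] itself, we weaken the burn-in and strengthen (1) (Theorem 1(b)).

- **Optimality.** Lower bounds for all protocols (Theorem 2) show that this burn-in is optimal in $n,f,d,R,\delta$ up to absolute constants (Corollary 1). With many clients, a polynomial-time protocol reaches the exact threshold and the exact noiseless minimax error (Theorem 3).

- **Nonlinear regression.** The same threshold holds with $R^2$ replaced by a Jacobian-to-PL ratio. A gradient method reaches it up to a constant factor (Theorem 4), and an exhaustive search reaches it exactly (Theorem 5).

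All these results hold for fixed local datasets, a setting that [4] leaves to future work.

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\operatorname{avg}x_i=\bar x$ for the average over the honest clients. Unless stated otherwise, $\lesssim$, $\asymp$ and $\mathcal O(\cdot)$ hide absolute constants.

## 2 Problem Formulation

We use the statistical model of [4], without the supply of fresh samples.

**Clients and adversaries.** Among $n$ clients, an unknown set $\mathcal H$ of size $m=n-f$ is honest, where $f<n/2$ is known. This set is fixed before the data are drawn. The other clients may see all the data and send anything. We define
$$\kappa_\star:=\frac{f}{n-2f},\qquad\text{so that}\qquad 1+\kappa_\star=\frac{m}{n-2f}.$$

**Data and samples.** Honest client $i$ draws $\tau$ i.i.d. pairs $(X_{i,k},Y_{i,k})$ once, independently of the other clients, with
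$$Y_{i,k}=h_{\theta_i^\star}(X_{i,k})+V_{i,k}.$$
Our upper bounds also apply when fresh batches are available, since a client can keep its first batch.

**Assumption 1.** For every $u\in\mathbb R^q$, $\ \mathbb E[\exp(u^\top V_{i,k})\mid X_{i,k}]\le\exp(\sigma^2\|u\|^2/2)$.

In particular, the noise has conditional mean zero and conditional covariance at most $\sigma^2I$.

**Losses.** Let $L_i(\theta)=\mathbb E\|Y_{i,1}-h_\theta(X_{i,1})\|^2$, let $\hat L_i$ be its empirical version, and let $L_{\mathcal H}=\operatorname{avg}L_i$. We set
$$\Delta L^{(t)}=L_{\mathcal H}(\theta^{(t)})-\min L_{\mathcal H},\qquad Q_T=\frac1T\sum_{t=0}^{T-1}\|\nabla L_{\mathcal H}(\theta^{(t)})\|^2.$$

### 2.1 Adversarially Robust FL

**Definition 1** ([1, 5]). A rule $\mathsf F$ is *$(f,\kappa)$-robust* if, for all inputs and every set $\mathcal H$ of size $n-f$,
$$\|\mathsf F(a_1,\dots,a_n)-\bar a\|^2\le\kappa\operatorname{avg}\|a_i-\bar a\|^2.$$
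It is *spectrally* $(f,\kappa)$-robust if the right side can be replaced by $\kappa\sup_{\|u\|=1}\operatorname{avg}\langle u,a_i-\bar a\rangle^2$.

Every such rule has $\kappa\ge\kappa_\star$ [1]. Standard polynomial-time rules are $(f,\kappa)$-robust with $\kappa\lesssim\kappa_\star$ (Appendix B.1). Given messages $g_i^{(t)}$, the server updates
$$\theta^{(t+1)}=\theta^{(t)}-\mathsf F\big(g_1^{(t)},\dots,g_n^{(t)}\big).\tag{2}$$
In the lower bounds, a *protocol* is any interactive randomized procedure, with no limit on computation or communication.

### 2.2 The Role of Local Training

In [4], honest clients send gradients. For homogeneous noiseless linear regression, the variance of a batch gradient can equal $(R^2-1)/\tau$ times its squared mean. This happens for the design in Appendix B.6. Even with this exact value of $B^2$, the condition $\kappa B^2<1$ asks for $\tau>\kappa(R^2-1)$.

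To pass this barrier, we change the message. Each client makes one pass of SGD over its data, always in the same order and with step size $\gamma\le R^{-2}$:
$$w_0=\theta,\qquad w_k=w_{k-1}+\gamma\,(Y_{i,k}-w_{k-1}X_{i,k})X_{i,k}^\top,\qquad g_i(\theta):=\theta-w_\tau .\tag{3}$$
It then sends $g_i^{(t)}=g_i(\theta^{(t)})$.

## 3 Linear Regression

Here $h_\theta(X)=\theta X$ with $\theta\in\mathbb R^{q\times d}$. The covariate distribution may differ between clients.

**Assumption 2.** For every $i\in\mathcal H$, $\mathbb E[X_{i,k}X_{i,k}^\top]=I_d$ and $\|X_{i,k}\|\le R$ almost surely, where $R>1$.

Let $\bar\theta^\star=\operatorname{avg}\theta_i^\star$, $\tilde\theta=\theta-\bar\theta^\star$ and $\Gamma_{\sf lin}=m^{-2}\sum_{i,j\in\mathcal H}\|\theta_i^\star-\theta_j^\star\|^2$. Isotropy gives
$$\Delta L^{(t)}=\|\tilde\theta^{(t)}\|^2=\tfrac14\|\nabla L_{\mathcal H}(\theta^{(t)})\|^2,\qquad\operatorname{avg}\|\theta-\theta_i^\star\|^2=\|\tilde\theta\|^2+\tfrac12\Gamma_{\sf lin}.\tag{4}$$
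A bound on $\|\tilde\theta^{(t)}\|$ therefore controls both $Q_T$ and the parameter recovery error.

**Lemma 1 (Local Pass).** *Suppose Assumptions 1 and 2 hold. Let $0<\gamma\le R^{-2}$ and $\rho=1-(1-\gamma)^\tau$. The message (3) has the form*
$$g_i(\theta)=(\theta-\theta_i^\star)(I-M_i)-N_i,\qquad N_i=\sum_{k=1}^\tau V_{i,k}z_{i,k}^\top,\tag{5}$$
*where $M_i$ and $z_{i,k}$ depend only on the covariates of client $i$. With $S_i=\sum_kz_{i,k}z_{i,k}^\top$:*

1. *$\|M_i\|_{\rm op}\le1$, $\ \mathbb EM_i=(1-\rho)I$, and $\mathbb E[M_iM_i^\top]\preceq(1-\rho)I$.*
2. *$S_i\preceq\gamma I$ and $\mathbb ES_i\preceq\gamma\rho I$.*
3. *For fixed $\theta$, $\ \mathbb Eg_i(\theta)=\rho(\theta-\theta_i^\star)$ and $\mathbb E\|g_i(\theta)\|^2\le\rho\,(\|\theta-\theta_i^\star\|^2+\gamma\sigma^2dq)$.*

*Proof.* See Appendix B.2.

**Discussion of Lemma 1.** One pass multiplies every client's population gradient by the same scalar, so it creates no client-drift bias. The analogue of $B^2$ becomes $(1-\rho)/\rho$, which decays exponentially in $\gamma\tau$. The message is also affine in $\theta$, so one concentration event covers all iterates and the data can be reused.

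For $\delta\in(0,1)$, define
$$\ell=\log\frac{8d}{\delta},\qquad\Lambda=\log(1+\kappa)+\frac{(1+\kappa)\ell}{m},\qquad\mathsf{Stat}=\frac{\sigma^2}{\tau}\Big(\kappa\,\mathsf d+(1+\kappa)\frac{dq+\ell}{m}\Big).$$
Here $\mathsf d=dq$ in general, and $\mathsf d=1$ if $\mathsf F$ is spectrally robust.

**Theorem 1 (Convergence Bound).** *Suppose Assumptions 1 and 2 hold, and run (2) with any $(f,\kappa)$-robust rule. Each bound below holds with probability at least $1-\delta$, simultaneously for all $T$, all initial points and all attacks.*

*(a) Let $\tau\ge160R^2\Lambda$, and use the messages (3) with $\gamma=\min\{R^{-2},\max(1,160\Lambda)/\tau\}$. Then*
$$\|\tilde\theta^{(T)}\|^2\lesssim e^{-\rho_\star T/4}\,\Delta L^{(0)}+\frac{\kappa+\ell/m}{\rho_\star\max\{\rho_\star,\delta\}}\,\Gamma_{\sf lin}+(1+\Lambda)\,\mathsf{Stat}.$$

*(b) Let $\tau\ge12R^2(1+\kappa)(\ell+\log m)$, and use the messages $g_i=\frac12\nabla\hat L_i$. Then*
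$$\|\tilde\theta^{(T)}\|^2\lesssim4^{-T}\Delta L^{(0)}+\Big(\kappa+\frac{R^2\ell}{\tau m}\Big)\Gamma_{\sf lin}+\mathsf{Stat}.$$

*Proof.* See Appendices B.3–B.5.

**Discussion of Theorem 1.** Part (b) concerns the update rule of [4], run on a single batch. By (4), it implies (1). It also saves a factor $R^2\ge d$ in the burn-in and in both finite-sample terms.

Part (a) reaches much smaller datasets. If $\kappa\asymp\kappa_\star$ and $\min\{f,n-2f\}\ge\ell$, its burn-in is $\mathcal O(R^2\log(1+\kappa))$. This is logarithmic in $\kappa$, and it can be far below $d$ when $f/n$ is small. Note that $\rho_\star\asymp\min\{1,\tau/R^2\}$.

We next show that the burn-in cannot be lowered. Take $\theta^{(0)}=0$, and let the protocol know a bound $D_0\ge\|\bar\theta^\star\|$, which may be arbitrarily large.

**Theorem 2 (Lower Bounds).** *Let $R^2\ge d$ and $R>1$. For every protocol, each statement below holds for some instance with $\sigma=0$ and some attack.*

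*(a) We have $\Gamma_{\sf lin}=0$ and $\|\bar\theta^\star\|=D_0$, and the output $\hat\theta$ satisfies*
$$\mathbb P\Big(\|\hat\theta-\bar\theta^\star\|\ge\frac{D_0}{\sqrt d}\Big)\ge\frac12\max\Big\{\mathbb P\big(\mathrm{Bin}(m,\rho_\star)\le f\big),\ \frac{\nu}{1+\nu}\Big\},$$
*where $\nu=d(1-R^{-2})^{\tau(n-2f)}$. The right side is at least $1/4$ if $\tau\le\tau_\star$.*

*(b) Let $\tau>\tau_\star$, $f\ge1$, $\Gamma>0$ and $m_1=\lfloor f/\rho_\star\rfloor$, and let $D_0$ be large enough. We have $\Gamma_{\sf lin}=\Gamma$, and*
$$\mathbb P\Big(\|\hat\theta-\bar\theta^\star\|^2\ge\frac{m_1}{m-m_1}\cdot\frac\Gamma2\Big)\ge\frac14 .$$

*Proof.* See Appendix B.6.

**Theorem 3 (Exact Threshold and Error).** *Fix $d,q,R,\sigma,\Gamma,\tau$, a ratio $\alpha\in(0,\rho_\star)$, and $\varepsilon>0$. There is a protocol, using the messages (3) and norm clipping, with the following guarantee. If Assumptions 1 and 2 hold, $f\le\alpha m$, $\Gamma_{\sf lin}\le\Gamma$ and $\|\tilde\theta^{(0)}\|\le D_0$, then after $\mathcal O(\log(2+D_0))$ rounds*
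$$\|\hat\theta-\bar\theta^\star\|^2\le\frac{\alpha}{\rho_\star-\alpha}\Big(\frac\Gamma2+\frac{\sigma^2dq}{R^2}\Big)+\varepsilon$$
*with probability $1-\mathcal O(m^{-1/8})$. The hidden constants depend on the fixed parameters, but not on $m$ or $D_0$.*

*Proof.* See Appendix B.7.

**Discussion of Theorems 2 and 3.** As $m\to\infty$ with $f=\lfloor\alpha m\rfloor$, the ratio $m_1/(m-m_1)$ tends to $\alpha/(\rho_\star-\alpha)$. The two error bounds therefore coincide for $\sigma=0$, and the threshold is exact for every $\sigma$.

For finite $m$, we have $m_1/(m-m_1)\ge\kappa_\star/(2\rho_\star)$. Hence the heterogeneity term of Theorem 1(a) has the optimal order when $\kappa\asymp\kappa_\star$, $f\ge\ell$, and $\delta<1/4$ is a constant.

**Key Takeaway.** With $\tau$ samples per client, the breakdown point is $f/n=\rho_\star/(1+\rho_\star)$. It approaches $1/2$ exponentially fast in $\tau$. In contrast, the breakdown point $1/(2+B^2)$ of [2], evaluated at the $B^2$ of batch gradients, approaches $1/2$ at rate $1/\tau$.

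For finitely many clients, fix $n,f,d,q,R,\sigma,\Gamma,\delta$. Call $\tau$ *admissible* if there is an $r<\infty$ such that, for every $D_0$, some protocol has error at most $r$ with probability at least $1-\delta$. The guarantee must hold under every attack and on every instance with $\Gamma_{\sf lin}\le\Gamma$ and $\|\bar\theta^\star\|\le D_0$.

**Corollary 1 (Optimal Burn-in).** *If $R^2\ge\max\{d,2\}$ and $\delta\le1/8$, the least admissible $\tau\ge1$ satisfies*
$$\tau_{\textsf{burn-in}}\asymp1+R^2\Big(\log\frac{n-f}{n-2f}+\frac{\log(d/\delta)}{n-2f}\Big).$$

*Proof.* For the upper bound, apply Theorem 1(a) with $\kappa\lesssim\kappa_\star$ and $T$ large. Conversely, Theorem 2(a) forces an admissible $\tau$ to satisfy $\tau>\tau_\star$ and $\nu\le4\delta$. The lower bound follows from $\log\frac{R^2}{R^2-1}\le2/R^2$ and $\log\frac d{4\delta}\ge\frac13\log\frac d\delta$. ∎

## 4 Nonlinear Regression

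Now $\theta\in\mathbb R^p$. As in [4], the honest clients share one covariate distribution, and
$$\Gamma_{\sf nonlin}=m^{-2}\sum_{i,j\in\mathcal H}\mathbb E\|h_{\theta_i^\star}(X)-h_{\theta_j^\star}(X)\|^2 .$$

**Assumption 3.** The Jacobian $J_\theta(X)=\nabla_\theta h_\theta(X)\in\mathbb R^{p\times q}$ satisfies $\|J_\theta(X)\|_{\rm op}\le\bar J$. The loss $L_{\mathcal H}$ has an $L'$-Lipschitz gradient, attains its minimum, and satisfies the PL condition $\|\nabla L_{\mathcal H}\|^2\ge2\mu'(L_{\mathcal H}-\min L_{\mathcal H})$.

These are conditions of [4]. We drop their additional assumption that the residuals $h_\theta(X)-h_{\theta_i^\star}(X)$ are sub-Gaussian.

Let $K=2\bar J^2/\mu'$, enlarging $\bar J$ if necessary so that $K>1$. The linear model has $\bar J=R$ and $\mu'=2$, so $K=R^2$. For a confidence parameter $\ell\ge1$, chosen below, set
$$\Lambda_\star=\log(1+\kappa_\star)+\frac{\ell}{n-2f},\qquad\mathcal E=\bar J^2\Big[\Big(\kappa_\star+\min\Big\{1,\frac\ell m\Big\}\Big)\Gamma_{\sf nonlin}+\sigma^2\min\{p,q\}\frac{\Lambda_\star}{\tau}\Big].$$

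**Lemma 2 (Gradient Estimate).** *There are absolute constants $C_0,C$ with the following property. Suppose Assumptions 1 and 3 hold and $\tau\ge C_0K\Lambda_\star$. A polynomial-time, one-round procedure returns $\hat g(\theta)$ such that, for each fixed $\theta$, with probability at least $1-3e^{-\ell}$ and under every attack,*
$$\|\hat g(\theta)-\nabla L_{\mathcal H}(\theta)\|^2\le\tfrac14\|\nabla L_{\mathcal H}(\theta)\|^2+C\mathcal E .$$

*Proof.* See Appendix C.2.

The server obtains $\theta^{(t+1)}$ by rounding $\theta^{(t)}-\hat g(\theta^{(t)})/L'$ to the nearest point of the grid $\theta^{(0)}+\frac{\varepsilon}{L'\sqrt p}\mathbb Z^p$. Rounding lets us reuse the data without assuming that the Jacobian is Lipschitz.

**Theorem 4 (Convergence Bound).** *Let $\varepsilon>0$, and let $\bar U^2\ge L'\Delta L^{(0)}+\bar J^2(n\Gamma_{\sf nonlin}+\sigma^2q)+\varepsilon^2$ be known. For a suitable absolute constant $C_1$, take*
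$$\ell=p\log(C_1T\sqrt p\,\bar U/\varepsilon)+\log(3/\delta).$$
*Under the conditions of Lemma 2, with probability at least $1-\delta$,*
$$Q_T\lesssim\frac{L'\Delta L^{(0)}}{T}+\mathcal E+\varepsilon^2,\qquad\Delta L^{(T)}\lesssim\Big(1-\frac{\mu'}{2L'}\Big)^T\Delta L^{(0)}+\frac{\mathcal E+\varepsilon^2}{\mu'}.$$
*With a fresh batch in every round, the same bounds hold without rounding, with $\varepsilon=0$ and $\ell=\log(3T/\delta)$.*

*Proof.* See Appendix C.3.

**Discussion of Theorem 4.** The burn-in of [4, Theorem 2] is of order $K(\kappa+1/m)(p+\log(2mT/\delta))$ per round. Our fresh-batch requirement is never of larger order, because $1/(n-2f)\le\kappa_\star+1/m$, and it does not involve $p$. With reused data and $\min\{f,n-2f\}\ge\ell$, it is enough to have $\tau\gtrsim K\log(1+\kappa_\star)$ samples in total.

If $f\ge\ell$, then $\mathcal E\lesssim\kappa_\star\bar J^2(\Gamma_{\sf nonlin}+\sigma^2\min\{p,q\}/\tau)$, which is at most the order of their error floor. If $f<\ell$, our heterogeneity term can exceed theirs.

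**Theorem 5 (Exact Threshold).** *Let $0<\alpha<1-(1-1/K)^\tau$. There are $C,c>0$, depending only on $\alpha,K,\tau$, with the following property. Suppose Assumptions 1 and 3 hold, $f\le\alpha m$, $\Gamma_{\sf nonlin}\le\Gamma$, and a minimizer of $L_{\mathcal H}$ lies within $D_0$ of $\theta^{(0)}$. For every $\varepsilon>0$, an exhaustive search returns $\hat\theta$ with*
$$L_{\mathcal H}(\hat\theta)-\min L_{\mathcal H}\le C(\Gamma+\sigma^2q+\varepsilon^2),$$
*with probability at least $1-(1+2\bar JD_0/\varepsilon)^pe^{-cm}$.*

*Proof.* See Appendix C.4.

**Discussion of Theorem 5.** The scalar linear model with $R^2=K$ satisfies Assumption 3. Suppose $f\ge(1-(1-1/K)^\tau)m$. By Theorem 2(a) with $d=q=1$, every protocol then fails to reduce the initial loss with probability at least $1/4$, however large $m$ is. So the many-client threshold under Assumptions 1 and 3 is exactly $\tau_\star$, with $K$ in place of $R^2$.

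## 5 Related Work

**Robust learning under heterogeneity.** The closest work is [4], which gives sufficient burn-in conditions and no lower bound. For abstract $(G,B)$-dissimilar losses, [2] proves an error lower bound of order $\kappa_\star G^2/(1-\kappa_\star B^2)$. Our noiseless error has this form with $B^2=(1-\rho_\star)/\rho_\star$. We show that regression admits messages with this value of $B$, and that no protocol does better.

Recent work treats momentum under $(G,B)$-dissimilarity with uniformly bounded gradient variance [3], and acceleration [6]. Both take the dissimilarity as given. Momentum [3, 7] allows small batches by averaging over a growing stream of samples, whereas we count all the samples a client holds. Statistical rates for reused homogeneous data appear in [8, 9], and the covering argument in Theorem 4 follows that line of work.

**Local updates and clipping.** The contraction in Lemma 1 is the familiar one behind the randomized Kaczmarz method [10]. Federated and adversarial versions of that method appear in [11] and [12], respectively. In [13], local steps reduce the stochastic part of the Byzantine error under bounded dissimilarity. Theorem 3 uses centered clipping [7] with a decreasing radius, a device also used in resilient estimation [14].

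**Identifiability and robust statistics.** Our mirror attack is a random-design version of the argument that redundancy is necessary for exact fault tolerance [15]. Rarely nonzero covariates are also used for a regression lower bound in [16]. Regression from corrupted batches is studied under higher-moment conditions in [17]. Lemma 2 combines metric median-of-means [18] with the idea of treating heavy-tailed observations as additional outliers [19]. We are not aware of an earlier determination of $\tau_\star$, or of the minimax error as a function of the local sample size.

## 6 Conclusions and Future Work

We determined the sample burn-in of adversarially robust federated regression exactly in the many-client limit and, for the linear model, up to constants for every number of clients. For the linear model, one local pass per round over a fixed dataset reaches the threshold.

We have not determined the minimax dependence on the label noise, and our exact error constant concerns $\sigma=0$. We also do not know whether the exact nonlinear threshold can be reached in polynomial time.

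## A Appendix Roadmap

Appendix B treats the linear model. Section B.1 states the known results we use, and Section B.2 proves Lemma 1. Sections B.3–B.5 prove Theorem 1, and Sections B.6 and B.7 prove Theorems 2 and 3. Appendix C proves Lemma 2 and Theorems 4 and 5.

## B Linear Regression

### B.1 Supporting Inequalities

Let $\mathrm{kl}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. We use the elementary bounds
$$\mathrm{kl}(a,b)\ge a\log\frac ab-a+b,\qquad\mathrm{kl}(a,b)\ge\frac{(b-a)^2}{2b}\ \text{ for }a\le b.\tag{6}$$

**Matrix Chernoff** [20, Theorem 5.1]. Let $B_1,\dots,B_m$ be independent $d\times d$ matrices with $0\preceq B_i\preceq I$ and $\mathbb EB_i\preceq bI$. For $a\in[b,1]$,
$$\mathbb P\big(\lambda_{\max}(\operatorname{avg}B_i)\ge a\big)\le d\,e^{-m\,\mathrm{kl}(a,b)}.$$

**Matrix Bernstein** [20, Theorem 1.4]. Let $Z_k$ be independent, centered, symmetric $d\times d$ matrices with $\|Z_k\|_{\rm op}\le b$ and $\sum_k\mathbb EZ_k^2\preceq vI$. Then
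$$\mathbb P\Big(\Big\|\sum_kZ_k\Big\|_{\rm op}\ge t\Big)\le2d\exp\Big(-\frac{t^2/2}{v+bt/3}\Big).$$

**Vector Hoeffding and Bernstein** [21, Section 3]. Let $Z_k$ be independent centered Euclidean vectors with $\|Z_k\|\le b_k\le b$ and $\sum_k\mathbb E\|Z_k\|^2\le v$. Each of the following holds with probability at least $1-2e^{-t}$:
$$\Big\|\sum_kZ_k\Big\|^2\le2t\sum_kb_k^2,\qquad\Big\|\sum_kZ_k\Big\|\le\sqrt{2vt}+bt.$$

**Quadratic forms** [22]. Suppose $\mathbb E\exp(u^\top\mathbf V)\le\exp(\sigma^2\|u\|^2/2)$ for all $u$. For a fixed matrix $A$, with probability at least $1-e^{-t}$,
$$\|A\mathbf V\|^2\le\sigma^2\big(2\operatorname{tr}(AA^\top)+3t\|AA^\top\|_{\rm op}\big).\tag{7}$$

**Binomial median** [23]. If $f\ge N\rho$ is an integer, then $\mathbb P(\mathrm{Bin}(N,\rho)\le f)\ge1/2$.

**Two aggregators.** The coordinate-wise trimmed mean is $(f,\kappa)$-robust with $\kappa\lesssim\kappa_\star(1+\kappa_\star)$ [1]. For $f\le n/3$, this is $\mathcal O(f/n)$.

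The metric median $\mathsf{Med}$ [18] returns the input that is the center of the smallest ball containing more than half of the inputs. It has the following property:
$$\text{if more than half of the inputs lie within }r\text{ of }z,\text{ then }\|\mathsf{Med}-z\|\le3r.\tag{8}$$
Indeed, the selected ball has radius at most $2r$ and contains one of those inputs.

By Markov's inequality, fewer than $(n-2f)/2$ honest inputs have $\|a_i-\bar a\|^2>2(1+\kappa_\star)\operatorname{avg}\|a_j-\bar a\|^2$. More than $n/2$ honest inputs remain, so $\mathsf{Med}$ is $(f,18(1+\kappa_\star))$-robust. Using the trimmed mean for $f\le n/3$ and $\mathsf{Med}$ otherwise gives $\kappa\lesssim\kappa_\star$.

### B.2 The Local Pass

We prove Lemma 1, dropping the client index. Let
$$U_k=I-\gamma X_kX_k^\top,\qquad P_k=U_{k+1}\cdots U_\tau,\qquad P_\tau=I.$$
Recursion (3) reads $w_k-\theta^\star=(w_{k-1}-\theta^\star)U_k+\gamma V_kX_k^\top$. This gives (5) with $M=P_0$ and $z_k=\gamma P_k^\top X_k$.

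Since $\gamma\le R^{-2}$, we have $0\preceq U_k^2\preceq U_k\preceq I$. The matrices $U_k$ are independent, with mean $(1-\gamma)I$. Hence $\|M\|_{\rm op}\le1$ and $\mathbb EM=(1-\rho)I$. Integrating the innermost factor repeatedly gives
$$\mathbb E[MM^\top]\preceq(1-\gamma)^\tau I,\qquad\mathbb E[P_k^\top P_k]\preceq(1-\gamma)^{\tau-k}I .$$
This proves item 1.

Next, $P_{k-1}=U_kP_k$, so
$$z_kz_k^\top=\gamma P_k^\top(I-U_k)P_k\preceq\gamma P_k^\top(I-U_k^2)P_k=\gamma\big(P_k^\top P_k-P_{k-1}^\top P_{k-1}\big).$$
The sum telescopes to $S\preceq\gamma(I-M^\top M)\preceq\gamma I$. Since $X_k$ is independent of $P_k$, we also have $\mathbb ES=\gamma^2\sum_k\mathbb E[P_k^\top P_k]\preceq\gamma\rho I$. This proves item 2.

Finally, item 1 gives $\mathbb E[(I-M)(I-M)^\top]\preceq\rho I$. Given the covariates, $N$ is centered and has second moment at most $\sigma^2q\operatorname{tr}S$. Item 3 follows. ∎

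### B.3 Optimization Error Recursion

For a tuple $x=(x_i)_{i\in\mathcal H}$, let $[x]^2=\operatorname{avg}\|x_i\|^2$. If $\mathsf F$ is spectrally robust, let instead $[x]^2=\sup_{\|u\|=1}\operatorname{avg}\langle u,x_i\rangle^2$. In both cases $[\cdot]$ is a norm, and
$$[x-\bar x]\le[x],\qquad[x-\bar x]^2\le\operatorname{avg}\|x_i\|^2-\|\bar x\|^2.$$
For messages of the form (5), put $\Delta_i=\theta_i^\star-\bar\theta^\star$ and
$$y_i=\Delta_i(I-M_i),\qquad c_i=y_i+N_i,\qquad W=\|\bar c\|+\sqrt\kappa\,[c].$$
Note that $\operatorname{avg}\Delta_i=0$ and $\operatorname{avg}\|\Delta_i\|^2=\Gamma_{\sf lin}/2$.

**Lemma 3.** *Suppose $\operatorname{avg}M_iM_i^\top\preceq aI$ and $\beta:=\sqrt{(1+\kappa)a}<1$. Then, under every attack,*
$$\|\tilde\theta^{(T)}\|\le\beta^T\|\tilde\theta^{(0)}\|+\frac{W}{1-\beta}.$$

*Proof.* Let $x_i=\tilde\theta^{(t)}M_i$. By (5), $\tilde\theta^{(t)}-g_i^{(t)}=x_i+c_i$ for every honest $i$. Definition 1 and the triangle inequality give
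$$\|\tilde\theta^{(t+1)}\|\le\|\bar x\|+\sqrt\kappa\,[x-\bar x]+W.$$
By Cauchy–Schwarz, the first two terms sum to at most $\sqrt{(1+\kappa)\operatorname{avg}\|x_i\|^2}\le\beta\|\tilde\theta^{(t)}\|$. Iterating proves the claim. ∎

### B.4 Bound for the Noise

**Lemma 4.** *Condition on covariates for which $S_i\preceq s_0I$ for all $i\in\mathcal H$ and $\operatorname{avg}S_i\preceq s_1I$. With probability at least $1-2e^{-\ell}$,*
$$\|\bar N\|^2\lesssim\sigma^2s_1\frac{dq+\ell}{m},\qquad[N]^2\lesssim\sigma^2\Big(s_1\mathsf d+s_0\frac{dq+\ell}{m}\Big).$$

*Proof.* Given the covariates, the stacked noise vector $\mathbf V$ satisfies the hypothesis of (7). We apply (7) to three linear images $A\mathbf V$.

- For $\bar N$, we have $AA^\top=I_q\otimes\operatorname{avg}S_i/m$. Its trace is at most $dqs_1/m$, and its operator norm is at most $s_1/m$.
- For $(N_i/\sqrt m)_i$, the matrix $AA^\top$ is block diagonal with blocks $I_q\otimes S_i/m$. Its trace is at most $dqs_1$, and its operator norm is at most $s_0/m$.
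- For $(\langle u,N_i\rangle/\sqrt m)_i$ with $\|u\|=1$, the matrix $AA^\top$ is diagonal with entries $\operatorname{tr}(uS_iu^\top)/m$. Its trace is at most $s_1$, and its operator norm is at most $s_0/m$.

The first two, with $t=\ell$, prove the lemma for a general robust rule. In the spectral case, replace the second by the third, with $t=\ell+dq\log5$, and take a union bound over a $\frac12$-net of the unit sphere with at most $5^{dq}$ points. The supremum defining $[N]^2$ is at most four times the maximum over the net. ∎

### B.5 Convergence Analysis

**Proof of Theorem 1(a).** The choice of $\gamma$ and the burn-in condition give $\gamma\tau\ge160\Lambda$ and $\gamma\tau\ge\min\{1,\tau/R^2\}\ge\rho_\star$. Let $\chi=-\log(1-\rho)$, so that $\chi\ge\gamma\tau$. From $\rho\ge\gamma\tau/(1+\gamma\tau)$ and $\chi\ge\log(1+\kappa)$, we obtain
$$\rho\ge\frac{\rho_\star}2,\qquad\frac\gamma\rho\le\gamma+\frac1\tau\lesssim\frac{1+\Lambda}{\tau},\qquad\kappa\le(1+\kappa)\rho.\tag{9}$$

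*Step 1: contraction.* Let $a=(1-\rho/2)/(1+\kappa)$. We claim that $a>1-\rho$ and $\mathrm{kl}(a,1-\rho)\ge\ell/m$.

Suppose first that $\chi\ge4$. Since $a\ge1/(2(1+\kappa))$,
$$\log\frac{a}{1-\rho}-1\ge\chi-\log(2e)-\log(1+\kappa)\ge\frac\chi4 .$$
Thus $a>1-\rho$, and (6) gives $\mathrm{kl}(a,1-\rho)\ge\chi/(8(1+\kappa))\ge\ell/m$.

Suppose now that $\chi<4$. Then $\rho\ge\chi/5\ge32\Lambda$, so $\kappa\le2\log(1+\kappa)\le\rho/16$. Hence $1-a\le3\rho/4$, and (6) gives
$$\mathrm{kl}(a,1-\rho)=\mathrm{kl}(1-a,\rho)\ge\rho/32\ge\ell/m.$$

By Lemma 1 and matrix Chernoff, $\operatorname{avg}M_iM_i^\top\preceq aI$ with probability at least $1-\delta/8$. Lemma 3 then applies with $\beta^2=1-\rho/2$. Since $1-\beta\ge\rho/4$,
$$\|\tilde\theta^{(T)}\|^2\le2e^{-\rho T/2}\Delta L^{(0)}+32W^2/\rho^2.\tag{10}$$

*Step 2: noise.* We claim that $\operatorname{avg}S_i\preceq2\gamma\rho I$ with probability at least $1-\delta/8$. For $\rho\ge1/2$, this follows from $S_i\preceq\gamma I$. For $\rho<1/2$, we have $\chi<4$, so $\mathrm{kl}(2\rho,\rho)\ge\rho/3\ge\ell/m$, and matrix Chernoff applies to $S_i/\gamma$.

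Now use Lemma 4 with $s_0=\gamma$ and $s_1=2\gamma\rho$. By (9), outside a further event of probability at most $\delta/4$,
$$\frac{\|\bar N\|^2+\kappa[N]^2}{\rho^2}\lesssim\frac{\sigma^2\gamma}{\rho}\Big(\kappa\mathsf d+(1+\kappa)\frac{dq+\ell}m\Big)\lesssim(1+\Lambda)\,\mathsf{Stat}.$$

*Step 3: heterogeneity.* Let $H=\|\bar y\|^2+\kappa\operatorname{avg}\|y_i\|^2$. The $y_i$ are independent, their means $\rho\Delta_i$ sum to zero, and $\mathbb E\|y_i\|^2\le\rho\|\Delta_i\|^2$. Markov's inequality gives
$$H\lesssim\frac\rho\delta\Big(\kappa+\frac1m\Big)\Gamma_{\sf lin}$$
with probability at least $1-\delta/4$.

Also, $\|y_i\|$ and $\|y_i-\mathbb Ey_i\|$ are both at most $2\|\Delta_i\|$. Vector Hoeffding therefore gives $H\lesssim(\kappa+\ell/m)\Gamma_{\sf lin}$ with probability at least $1-\delta/4$. Using the first bound if $\rho\le\delta$ and the second otherwise,
$$\frac{H}{\rho^2}\lesssim\frac{\kappa+\ell/m}{\rho\max\{\rho,\delta\}}\,\Gamma_{\sf lin}.$$

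Finally, $W^2\lesssim H+\|\bar N\|^2+\kappa[N]^2$. Substitute this into (10) and use $\rho\ge\rho_\star/2$. The failure probabilities sum to less than $\delta$, and all the events depend only on the honest data. ∎

**Proof of Theorem 1(b).** Let $\hat\Sigma_i=\frac1\tau\sum_kX_{i,k}X_{i,k}^\top$. The message $\frac12\nabla\hat L_i$ has the form (5), with $M_i=I-\hat\Sigma_i$ and $S_i=\hat\Sigma_i/\tau$.

The matrices $Z_{i,k}=X_{i,k}X_{i,k}^\top-I$ satisfy $\|Z_{i,k}\|_{\rm op}\le R^2$ and $\mathbb EZ_{i,k}^2\preceq R^2I$. For $u\le1$, matrix Bernstein gives
$$\mathbb P(\|M_i\|_{\rm op}\ge u)\le2d\exp\big(-\tau u^2/(3R^2)\big).$$
Take $u^2=1/(4(1+\kappa))$ and a union bound over $i$. With probability at least $1-\delta/4$, Lemma 3 applies with $\beta=1/2$ and Lemma 4 applies with $s_0=s_1=2/\tau$. On the same event, $\operatorname{avg}\|y_i\|^2\le2\Gamma_{\sf lin}$.

It remains to bound $\bar y=\frac1{m\tau}\sum_{i,k}\Delta_iZ_{i,k}$. Each summand has norm at most $R^2\sqrt{m\Gamma_{\sf lin}}$, and the second moments sum to at most $\tau R^2m\Gamma_{\sf lin}$. Since $R^2\ell\le\tau$, vector Bernstein gives $\|\bar y\|^2\lesssim R^2\ell\,\Gamma_{\sf lin}/(\tau m)$ with probability at least $1-\delta/4$. Substituting these bounds into Lemma 3 completes the proof. ∎

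### B.6 Lower Bounds

We prove Theorem 2.

**The design.** Let $X=\pm R\,\mathbf e_j$, each with probability $1/(2R^2)$, for $j=1,\dots,d$. Let $X=0$ with the remaining probability. This design satisfies Assumption 2. We say that a client *sees* axis $j$ if one of its covariates is $\pm R\,\mathbf e_j$, which happens with probability $\rho_\star$. Labels are noiseless.

**Symmetrization.** We describe $m$ honest roles and $f$ adversarial roles, and assign them to the clients by an independent uniform permutation. Each adversary follows the protocol on a fabricated dataset. Given the $n$ datasets, the law of the output then depends only on their multiset. We also put a finite prior on the parameters. A lower bound on the average failure probability then holds for some fixed parameters and permutation.

**Part (a).** All honest roles share one parameter $\theta^\star$. Its first row is uniform on $\{\pm D_0/\sqrt d\}^d$, and its other rows vanish. Let $\mathcal A$ be the event that some axis is seen by at most $f$ honest roles.

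On $\mathcal A$, choose such an axis $j$ and a set $\mathcal S$ of exactly $f$ honest roles that contains every role seeing $j$. Make both choices as functions of the covariates only. The adversaries copy the covariates of $\mathcal S$ and label them with $\theta^\star$, after flipping the sign of its entry $(1,j)$.

Condition on the covariates and on all other entries of $\theta^\star$. Flipping $\theta^\star_{1j}$ exchanges the datasets of $\mathcal S$ with their copies and leaves the others unchanged. The output therefore has the same law for both signs. The two targets are $2D_0/\sqrt d$ apart, so the error is at least $D_0/\sqrt d$ with probability at least $\mathbb P(\mathcal A)/2$.

Considering the first axis gives $\mathbb P(\mathcal A)\ge\mathbb P(\mathrm{Bin}(m,\rho_\star)\le f)$. This is at least $1/2$ when $\rho_\star m\le f$, that is, when $\tau\le\tau_\star$.

Next, let $Z$ count the axes seen by none of the first $n-2f$ honest roles. Then $Z>0$ implies $\mathcal A$, and $\mathbb EZ=\nu$. Since $1-2R^{-2}\le(1-R^{-2})^2$, we have $\mathbb EZ^2\le\nu+\nu^2$. Hence
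$$\mathbb P(\mathcal A)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\nu}{1+\nu}.$$

**Part (b).** We have $1\le m_1<m$. Give $m_1$ honest roles the parameter $sD\,\mathbf e_1\mathbf e_1^\top$, where $s$ is one uniform sign, and give the other honest roles the parameter $0$. Choose $D$ so that $\frac{m_1}m(1-\frac{m_1}m)D^2=\Gamma/2$. Then $\Gamma_{\sf lin}=\Gamma$.

Since $m_1\rho_\star\le f$, with probability at least $1/2$ at most $f$ of these $m_1$ roles see the first axis. On this event, choose from the covariates a set of $f$ honest roles containing them. The adversaries copy these $f$ datasets and negate all labels.

The multiset of datasets does not depend on $s$. The two targets are $\pm\frac{m_1}mD\,\mathbf e_1\mathbf e_1^\top$. With probability at least $1/4$, the squared error is therefore at least
$$\Big(\frac{m_1D}{m}\Big)^2=\frac{m_1}{m-m_1}\cdot\frac\Gamma2.\qquad∎$$

### B.7 Exact Threshold and Error

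We prove Theorem 3. In this subsection, $\mathcal O(\cdot)$ may depend on its fixed parameters.

**The protocol.** Use (3) with $\gamma=R^{-2}$, so that $\rho=\rho_\star$. For $\xi>0$, set
$$s^2=\frac\Gamma2+\frac{\sigma^2dq}{R^2}+\xi,\qquad\beta=\frac{2\xi+\sqrt{\alpha(\rho+\xi)}}{\rho}.$$
As $\xi\to0$, we have $\beta^2\to\alpha/\rho<1$. Fix $\xi$ so small that $\beta<1$ and
$$\frac{\beta^2s^2}{1-\beta^2}\le\frac{\alpha}{\rho-\alpha}\Big(\frac\Gamma2+\frac{\sigma^2dq}{R^2}\Big)+\frac\varepsilon2.\tag{11}$$
Define $r_0=D_0$, $\ u_t=\sqrt{r_t^2+s^2}$, $\ r_{t+1}=\beta u_t$, and $\lambda_t=\frac{u_t}2\sqrt{(\rho+\xi)/\alpha}$. Let $\operatorname{clip}_\lambda$ be the projection onto the ball of radius $\lambda$ centered at zero. The server updates
$$\theta^{(t+1)}=\theta^{(t)}-\frac1{\rho m}\sum_{i=1}^n\operatorname{clip}_{\lambda_t}\big(g_i^{(t)}\big).$$

**A uniform event.** Write $A_i=I-M_i$, so that $g_i(\theta)=\tilde\theta A_i-c_i$ and $\|A_i\|_{\rm op}\le2$. By Lemma 1 and (4), for every fixed $\theta$,
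$$\operatorname{avg}\mathbb E\|\tilde\theta A_i-c_i\|^2\le\rho(\|\tilde\theta\|^2+s^2).$$
Let $b=m^{1/8}$ and $c_i'=c_i\mathbf 1\{\|c_i\|\le b\}$. The case $\tilde\theta=0$ gives
$$\operatorname{avg}\mathbb P(\|c_i\|>b)\le s^2/b^2,\qquad\operatorname{avg}\mathbb E\|c_i-c_i'\|\le s^2/b.$$
Hence the quadratic function $\Phi(\tilde\theta)=\operatorname{avg}\|\tilde\theta A_i-c_i'\|^2$ satisfies
$$\mathbb E\Phi(\tilde\theta)\le\rho(\|\tilde\theta\|^2+s^2)+4\|\tilde\theta\|^2s^2/b^2.$$
Its coefficients are $\operatorname{avg}A_iA_i^\top$, $\operatorname{avg}c_i'A_i^\top$ and $\operatorname{avg}\|c_i'\|^2$. Each is an average of independent terms and has variance $\mathcal O(b^4/m)$. Likewise, $\operatorname{avg}A_i$ and $\bar c$ have means $\rho I$ and $0$, and variance $\mathcal O(1/m)$.

Apply Chebyshev's inequality to these five averages, and Markov's inequality to $\operatorname{avg}\|c_i-c_i'\|$. With probability $1-\mathcal O(m^{-1/8})$, the following hold simultaneously for all $\theta$ and all $u\ge\sqrt{\|\tilde\theta\|^2+s^2}$:
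$$\|\operatorname{avg}g_i(\theta)-\rho\tilde\theta\|\le\xi u,\qquad\operatorname{avg}\|c_i-c_i'\|\le\xi u,\qquad\Phi(\tilde\theta)\le(\rho+\xi)u^2.\tag{12}$$

**Induction.** Suppose $\|\tilde\theta^{(t)}\|\le r_t$. Since $(x-\lambda)_+\le x^2/(4\lambda)$, clipping moves an honest message by
$$\big(\|g_i^{(t)}\|-\lambda_t\big)_+\le\|c_i-c_i'\|+\frac{\|\tilde\theta^{(t)}A_i-c_i'\|^2}{4\lambda_t}.$$
Each clipped adversarial message has norm at most $\lambda_t$. By (12) with $u=u_t$,
$$\rho\|\tilde\theta^{(t+1)}\|\le2\xi u_t+\frac{(\rho+\xi)u_t^2}{4\lambda_t}+\alpha\lambda_t=\rho\,r_{t+1}.$$
Thus $\|\tilde\theta^{(T)}\|^2\le r_T^2\le\beta^{2T}D_0^2+\beta^2s^2/(1-\beta^2)$. Choose $T$ with $\beta^{2T}D_0^2\le\varepsilon/2$ and apply (11). ∎

## C Nonlinear Regression

### C.1 Regression Model and Gradients

In Sections C.1–C.3 we write $\Gamma$ for $\Gamma_{\sf nonlin}$. Let
$$\bar h=\operatorname{avg}h_{\theta_i^\star},\qquad\mathcal R(\theta)=\mathbb E\|h_\theta(X)-\bar h(X)\|^2,\qquad b_i^2=\mathcal R(\theta_i^\star).$$
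Then $\operatorname{avg}b_i^2=\Gamma/2$, and so
$$L_{\mathcal H}(\theta)=\mathcal R(\theta)+\frac\Gamma2+\operatorname{avg}\mathbb E\|V_{i,1}\|^2,\qquad\min\mathcal R\le\frac\Gamma2.\tag{13}$$
Fix $\theta$ and let $g=\nabla L_{\mathcal H}(\theta)$. The PL condition gives $\mathcal R(\theta)\le\|g\|^2/(2\mu')+\Gamma/2$. Also,
$$\|\nabla L_i(\theta)-g\|=2\big\|\mathbb E[J_\theta(X)(\bar h(X)-h_{\theta_i^\star}(X))]\big\|\le2\bar Jb_i.$$
The one-sample gradient of client $i$ is $2J_\theta(X)(h_\theta(X)-h_{\theta_i^\star}(X)-V)$. Its second moment is at most $8\bar J^2(\mathcal R(\theta)+b_i^2)+4\bar J^2\sigma^2\min\{p,q\}$, and hence at most
$$s_i^2:=s^2+8\bar J^2b_i^2,\qquad\text{where }s^2:=2K\|g\|^2+4\bar J^2\big(\Gamma+\sigma^2\min\{p,q\}\big).$$

### C.2 Per-iteration Gradient Estimate

We prove Lemma 2. The procedure depends on the size of $\Lambda_\star$.

**Case 1: $\Lambda_\star>1/12$.** Let $k=\lceil4+6\Lambda_\star\rceil$. Then $k\le66\Lambda_\star\le\tau$ for $C_0\ge66$. Each client forms $k$ disjoint blocks of size $\lfloor\tau/k\rfloor$ and sends the $\mathsf{Med}$ of its block gradients. The server applies $\mathsf{Med}$ to the $n$ messages.

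Let $r_i^2=32ks_i^2/\tau$. By Chebyshev's inequality, a block gradient is farther than $r_i$ from $\nabla L_i(\theta)$ with probability at most $1/16$. By (8), the message of client $i$ is within $3r_i$ of $\nabla L_i(\theta)$, except with probability at most $2^k16^{-k/2}=2^{-k}$.

These exceptions are independent across clients. With $j=\lceil(n-2f)/4\rceil$, at least $j$ of them occur with probability at most
$$\binom mj2^{-kj}\le\big(4e(1+\kappa_\star)2^{-k}\big)^j\le e^{-4\ell j/(n-2f)}\le e^{-\ell}.$$
By Markov's inequality, at most $(n-2f)/4$ honest clients have $b_i^2>2(1+\kappa_\star)\Gamma$. Outside the event above, more than $m-(n-2f)/2=n/2$ honest clients avoid both problems. A second use of (8) gives
$$\|\hat g-g\|^2\lesssim\frac{\Lambda_\star s^2}{\tau}+(1+\kappa_\star)\bar J^2\Gamma\lesssim\frac{K\Lambda_\star}{\tau}\|g\|^2+\mathcal E.$$
The last step uses $\Lambda_\star\le\tau$ and $\kappa_\star+\min\{1,\ell/m\}\gtrsim1$. The latter is clear if $\kappa_\star\ge1$. Otherwise it follows from $1/12<\Lambda_\star\le\kappa_\star+2\ell/m$.

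**Case 2: $\Lambda_\star\le1/12$.** Each client sends $\nabla\hat L_i(\theta)$. The server uses the trimmed mean for $f'=f+j$ adversaries, where now $j=\lceil3\ell\rceil$. Since $f/m\le\log(1+\kappa_\star)$, we have $f'/n\le4\Lambda_\star\le1/3$. The robustness coefficient is therefore $\mathcal O(\Lambda_\star)$.

Let $y_i=\nabla\hat L_i(\theta)-g$. These vectors are independent, their means sum to zero, and
$$\operatorname{avg}\mathbb E\|y_i\|^2\le v^2:=6\bar J^2\Gamma+s^2/\tau.$$
We may assume $v>0$. Put $\lambda=v\sqrt{m/\ell}$ and $y_i'=y_i\mathbf 1\{\|y_i\|\le\lambda\}$.

The sum $Z=\sum_{i\in\mathcal H}\min\{1,\|y_i\|^2/\lambda^2\}$ has independent terms in $[0,1]$ and mean at most $\ell$. Thus $\mathbb Ee^Z\le e^{(e-1)\ell}$, and $Z\le3\ell$ with probability at least $1-e^{-\ell}$.

Moreover, $\|\sum_i\mathbb Ey_i'\|\le mv^2/\lambda=v\sqrt{m\ell}$. Vector Bernstein then gives $\|\sum_iy_i'\|\lesssim v\sqrt{m\ell}$ with probability at least $1-2e^{-\ell}$.

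On these two events, remove $j$ honest clients, including all those with $\|y_i\|>\lambda$. The remaining set $\mathcal G$ has size $n-f'\ge2m/3$ and satisfies
$$\Big\|\sum_{i\in\mathcal G}y_i\Big\|\le\Big\|\sum_{i\in\mathcal H}y_i'\Big\|+j\lambda\lesssim v\sqrt{m\ell},\qquad\sum_{i\in\mathcal G}\|y_i\|^2\le\lambda^2Z\le3mv^2.$$
Definition 1, applied to $\mathcal G$, gives
$$\|\hat g-g\|^2\lesssim\Lambda_\star v^2\lesssim\frac{K\Lambda_\star}{\tau}\|g\|^2+\mathcal E.$$
Here we used $\ell/m\le\Lambda_\star\le\kappa_\star+2\ell/m$ and $\ell/m\le1$.

In both cases, a large enough $C_0$ makes the coefficient of $\|g\|^2$ at most $1/4$. ∎

### C.3 Convergence Analysis

We prove Theorem 4. Consider the ball of radius $C_2T\bar U/L'$ around $\theta^{(0)}$, where $C_2$ is an absolute constant fixed below. With $C_1=1+2C_2$, this ball contains at most $(C_1T\sqrt p\,\bar U/\varepsilon)^p$ grid points. By the choice of $\ell$, the bound of Lemma 2 holds at all of them with probability at least $1-\delta$. We work on this event.

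Write $g_t=\nabla L_{\mathcal H}(\theta^{(t)})$ and $\theta^{(t+1)}=\theta^{(t)}-(g_t+z_t)/L'$. Rounding moves a point by at most $\varepsilon/(2L')$. So, whenever $\theta^{(t)}$ is in the ball,
$$\|z_t\|^2\le\tfrac12\|g_t\|^2+2C\mathcal E+\tfrac12\varepsilon^2.$$
Smoothness then gives
$$\Delta L^{(t+1)}\le\Delta L^{(t)}-\frac{\|g_t\|^2-\|z_t\|^2}{2L'}\le\Delta L^{(t)}-\frac{\|g_t\|^2}{4L'}+\frac{C\mathcal E+\varepsilon^2}{L'}.\tag{14}$$

Suppose that $\theta^{(0)},\dots,\theta^{(t)}$ lie in the ball, where $t<T$. Since $\mathcal E\le\bar U^2$, summing (14) gives $\sum_{k\le t}\|g_k\|^2\lesssim T\bar U^2$. By Cauchy–Schwarz,
$$L'\|\theta^{(t+1)}-\theta^{(0)}\|\le\sum_{k\le t}\|g_k+z_k\|\lesssim T\bar U.$$
The hidden constant does not depend on $C_2$, so we take $C_2$ equal to it. By induction, all the iterates stay in the ball.

Summing (14) over $t<T$ proves the bound on $Q_T$. Substituting $\|g_t\|^2\ge2\mu'\Delta L^{(t)}$ into (14) and iterating proves the last-iterate bound. With fresh batches, apply Lemma 2 conditionally on the past in each round, and take a union bound over the $T$ rounds. ∎

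### C.4 Exact Threshold

We prove Theorem 5. Choose $\xi\in(0,1/2)$, depending only on $\alpha,K,\tau$, such that
$$1-\Big(1-\frac{1-2\xi}{K}\Big)^\tau\ge\alpha+5\xi .$$
Let $z^2=\Gamma+\sigma^2q+\varepsilon^2$ and $u^2=2\tau z^2/\xi$. Let $\mathcal N$ be an $(\varepsilon/\bar J)$-net of the ball of radius $D_0$ around $\theta^{(0)}$, with $|\mathcal N|\le(1+2\bar JD_0/\varepsilon)^p$.

Honest client $i$ *rejects* $\theta$ if $\tau\hat L_i(\theta)>u^2$. Each client reports the points of $\mathcal N$ that it rejects. The server returns a point with the fewest rejections.

**Good points.** If $L_{\mathcal H}(\theta)\le2z^2$, Markov's inequality shows that the expected fraction of honest clients rejecting $\theta$ is at most $\xi$. By (13), this applies to every minimizer. It also applies to a net point $\theta'$ within $\varepsilon/\bar J$ of a minimizer, since $\mathcal R(\theta')\le\Gamma+2\varepsilon^2$.

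**Bad points.** Call $\theta$ *bad* if $\mathcal R(\theta)>8\tau z^2/\xi^2$. Let $\theta^\circ$ be a minimizer nearest to a bad point $\theta$. The PL condition implies quadratic growth [24]:
$$L_{\mathcal H}(\theta)-\min L_{\mathcal H}\ge\frac{\mu'}2\|\theta-\theta^\circ\|^2.$$
Hence $\psi(X):=\|h_\theta(X)-h_{\theta^\circ}(X)\|^2$ is at most $\bar J^2\|\theta-\theta^\circ\|^2\le K\mathcal R(\theta)$. By (13), we also have
$$\mathbb E\psi\ge\big(\sqrt{\mathcal R(\theta)}-\sqrt{\Gamma/2}\big)^2\ge(1-\xi)\mathcal R(\theta).$$
It follows that $\mathbb P(\psi>\xi\mathcal R(\theta))\ge(1-2\xi)/K$.

Since $\xi\mathcal R(\theta)>4u^2$, the triangle inequality shows that a client holding such a sample rejects $\theta$ or $\theta^\circ$. The expected fraction of honest clients rejecting $\theta$ is therefore at least $(\alpha+5\xi)-\xi=\alpha+4\xi$.

**Conclusion.** Apply Hoeffding's inequality and a union bound over $\mathcal N$. With probability at least $1-|\mathcal N|e^{-2\xi^2m}$, the point $\theta'$ receives at most $f+2\xi m\le(\alpha+2\xi)m$ rejections, while every bad net point receives at least $(\alpha+3\xi)m$. The output is then not bad, so its excess loss is at most $\mathcal R(\hat\theta)\le8\tau z^2/\xi^2$. ∎
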